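\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Real}{Re}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{expl}[theo]{Example}
\numberwithin{equation}{section}

\title{Stable recovery of kernel and L\'evy density of infinitely divisible moving averages from three-point marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

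\begin{abstract}
We consider a moving average random field on $\R^d$ whose kernel and whose non-Gaussian infinitely divisible integrator are both unknown. We prove that the characteristic exponents of the three-dimensional marginals determine the kernel and the L\'evy density, up to shift and scale, with H\"older stability in weighted $L^2$-norms. The result covers all exponentially decaying H\"older continuous kernels and many discontinuous ones. The integrator needs a fourth moment and a L\'evy density of some Sobolev smoothness. No lower bound on a Fourier or Mellin transform of the kernel is assumed. Two-dimensional marginals do not give uniqueness, and moments up to a fixed order do not give H\"older stability. If the field is observed at Poisson sites of fixed intensity and its three-dimensional characteristic functions decay at most polynomially, then both functions can be estimated at a polynomial rate.
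\end{abstract}

\section{Introduction}

Let $\Lambda$ be a stationary, independently scattered, infinitely divisible random measure on $\R^d$ with L\'evy density $v_0$, and let
\begin{equation}\label{eq:X}
X(t)=\int_{\R^d}f(t-x)\,\Lambda(dx),\qquad t\in\R^d,
\end{equation}
be its moving average with kernel $f$. Such fields are used to model turbulence, tumour growth and spatial insurance claims; see the references in \cite{GRS}. The random variable $X(0)$ has the L\'evy density
\begin{equation}\label{eq:marg}
v_1(y)=\int_{\{f\ne0\}}\frac1{|f(s)|}\,v_0\Big(\frac y{f(s)}\Big)\,ds .
\end{equation}

Gl\"uck, Roth and Spodarev \cite{GRS} showed that the Fourier transform on the group $\R^\times=\R\setminus\{0\}$ turns \eqref{eq:marg} into multiplication by two functions $m_{f,\pm}$, and they estimated $v_0$ by regularized division. Their convergence rates rest on two hypotheses: the kernel is known, and $|m_{f,\pm}|$ is bounded below by a negative power of the frequency. The first cannot be dropped as long as one works with \eqref{eq:marg}, which involves only the distribution of the values of $f$. The second fails for every odd kernel and for some kernels with just two non-zero values.

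This raises the following question. How many values of the field must be considered jointly in order to determine the model stably, with neither hypothesis? For the class of models described below, the answer is three.

\subsection*{Nonparametric recovery of $f$ and $v_0$}

A shift of $f$ does not change the law of $X$, and a constant factor can be moved between $f$ and $\Lambda$. All statements are understood up to these two operations, and $\Lambda$ is always non-Gaussian. We prove the following.

\begin{enumerate}
\item[(a)] \emph{Uniqueness} (Theorem~\ref{th:unique}). Among models with a bounded integrable kernel that vanishes at infinity and an integrator with a third moment, the three-dimensional marginals determine the kernel and the L\'evy measure.
\item[(b)] \emph{H\"older stability} (Theorem~\ref{th:stable}, the main result). On the class $\Theta$ of Section~\ref{sec:inverse}, the functions $f$ and $v_0$ depend H\"older continuously on the characteristic exponents of these marginals. The kernels in $\Theta$ decay exponentially and satisfy mild local conditions, which hold for every H\"older continuous kernel, whatever its sign pattern. The L\'evy densities satisfy moment and Sobolev bounds. The degree of ill-posedness has a bound that does not grow with the smoothness.
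\item[(c)] \emph{Estimation} (Theorem~\ref{th:rate}). Let a model from $\Theta$ be observed at the points of a unit rate Poisson process in a cube of volume $n$. If its three-dimensional characteristic functions decay at most polynomially, then $f$ and $v_0$ can be estimated at a polynomial rate. For smoothness $\beta\ge1$ the rate is $n^{-\beta/(2\beta+A_*)}$ with $A_*$ independent of $\beta$. The number of moments required and the weights in the loss grow with $\beta$.
\item[(d)] \emph{Necessity} (Section~\ref{sec:counter}). Uniqueness fails for two-dimensional marginals. H\"older stability fails for joint moments up to any fixed order. For $d\ge2$, even the full law of $X$ on a grid need not determine $f$, which is why (c) uses scattered sites.
\end{enumerate}

We now describe the closest earlier work. For a known kernel, $v_0$ is estimated from the one-dimensional marginal in \cite{BPW} ($d=1$), in \cite{KRSW} (simple functions) and in \cite{GRS}. For stable integrators, kernels of positive type are estimated in \cite{KSS}, and parametric kernels are fitted to finite-dimensional marginals in \cite{LP}.

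The use of third order statistics to recover the phase of a filter is classical \cite{LR}. So is the fact that the triple correlation determines a function whose Fourier transform is non-zero almost everywhere; see \cite{JK}. Our proof of (a) applies that argument on a larger group, where it also has the structure of Kotlarski's repeated measurements problem \cite{Kot}. Quantitative results for the additive problems can be found in \cite{ALSS,LSSY}. Polynomial rates there typically require control of the small values of a Fourier transform. Without such control, the minimax rate for two repeated measurements is logarithmic \cite{CGL}. In (b), the necessary control is proved rather than assumed. We know of no earlier result of this kind for moving averages.

\begin{rem}
The constant $A_*$ produced by our proof is very large, and we do not claim that the exponents are optimal. The estimator is of minimum distance type and uses the parameters of the class $\Theta$. We do not address its efficient computation.
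\end{rem}

\subsection*{The integral equation behind the results}

The three-dimensional analogue of \eqref{eq:marg} is linear in $v_0$ and nonlinear in $f$. We study it by Fourier analysis on $\R^\times\times\R^d$, where it takes the form
\[
B(\xi_1,\xi_2,\eta)=M(\eta)\,m(\xi_1)\,m(\xi_2)\,m(\eta-\xi_1-\xi_2).
\]
Here $B$ is computed from the marginals and $M$ is a transform of $v_0$. The function $m$ is the Fourier transform of a measure carried by the \emph{graph} of $f$. The multipliers of \cite{GRS} are the restrictions of $m$ to spatial frequency zero.

The function $m$ may have many zeros. The key step, Proposition~\ref{prop:large}, shows that any six frequencies can nevertheless be moved, by one common translation, to places where $|m|$ has a polynomial lower bound. To find the direction of this translation we touch the graph of $\log|f|$ from above by a paraboloid. In that direction $m$ is, up to a phase factor and a negligible error, the boundary function of a bounded analytic function, and Jensen's inequality applies.

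The phase of $m$ is then recovered by the self-correction argument of Blum, Luby and Rubinfeld \cite{BLR} and a stability argument in the manner of Hyers \cite{Hyers}. Linearity testing has recently been applied to third order statistics in trace reconstruction \cite{BVW}. Deducing boundary lower bounds from one interior value of an analytic function is a classical device; compare \cite{BE}.

\subsection*{Organization of the paper}

Section~\ref{sec:stat} states the uniqueness and stability theorems, constructs the estimator and derives its rates. Section~\ref{sec:eq} contains the analysis of the integral equation and the proofs of the two theorems. Section~\ref{sec:counter} gives the counterexamples.

\section{Estimation of the kernel and the L\'evy density}\label{sec:stat}

\subsection{Notation}

We write $|S|$ for the Lebesgue measure of a set $S$, and $H^\beta$ for the $L^2$-Sobolev space of order $\beta$. The Fourier transform is $\hat g(\omega)=\int e^{i\omega\cdot x}g(x)\,dx$. The function $\check g$ is defined by $g(x)=\int e^{i\omega\cdot x}\check g(\omega)\,d\omega$. A prime always refers to a second model or a second variable, never to a derivative.

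The model class will depend on parameters $d,p,\beta,\kappa,L$. Unless stated otherwise, the constants $C$ and $T_0$ depend only on these, and $C$ may change from line to line. The exponents $A,A_0,A_1$ depend only on $d$ and $\kappa$.

\subsection{Three-dimensional marginals -- a brief reminder}

We refer to \cite{RR} for integration with respect to $\Lambda$. All our integrators have a finite variance. Thus $\E e^{iv\Lambda(S)}=e^{|S|K(v)}$ for bounded Borel sets $S$, where
\[
K(v)=ia_0v-\tfrac12b_0v^2+\int_{\R^\times}(e^{ivz}-1-ivz)\,\nu(dz),\qquad \int z^2\,\nu(dz)<\infty .
\]
The field \eqref{eq:X} is defined for every $f\in L^1\cap L^2$. It is continuous in $L^2$, and we work with a measurable version.

Let $t=(t_1,t_2)\in\R^d\times\R^d$ and put $t_0=0$. The vector $(X(0),X(t_1),X(t_2))$ has the characteristic function $\varphi_t=e^{\Psi_t}$ with exponent
\begin{equation}\label{eq:Psi}
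\Psi_t(u)=\int_{\R^d}K\Big(\sum_{j=0}^2u_jf(s+t_j)\Big)\,ds,\qquad u\in\R^3 .
\end{equation}
Its L\'evy measure $\nu_t$ is given by
\begin{equation}\label{eq:main}
\int F\,d\nu_t=\int_{\R^d}\int_{\R^\times}F\big(zf(s),zf(s+t_1),zf(s+t_2)\big)\,\nu(dz)\,ds
\end{equation}
for measurable $F\ge0$ with $F(0)=0$.

For $a\in\R^\times$ and $\tau\in\R^d$, let $f_{a,\tau}=af(\cdot-\tau)$, and let $\nu^a$ be the image of $\nu$ under $z\mapsto z/a$. This is the L\'evy measure of $\Lambda/a$. If $\nu$ has the density $v_0$, then $\nu^a$ has the density $|a|v_0(a\,\cdot)$. The pairs $(f,\Lambda)$ and $(f_{a,\tau},\Lambda/a)$ generate fields with the same law.

\subsection{The inverse problem}\label{sec:inverse}

Our task is to solve \eqref{eq:main} for $f$ and $\nu$ simultaneously. The two theorems of this subsection are proved in Section~\ref{sec:solution}.

\begin{theo}\label{th:unique}
Let $f$ and $f'$ be bounded, integrable and not almost everywhere zero, and let them tend to zero at infinity. Let $\nu$ and $\nu'$ be non-zero L\'evy measures with finite third absolute moments. If $X$ and $X'$ have the same three-dimensional marginals, then there are $a\in\R^\times$ and $\tau\in\R^d$ such that
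\[
f'=f_{a,\tau}\ \text{ a.e.},\qquad \nu'=\nu^a,\qquad b_0'=b_0/a^2 .
\]
In particular, $X$ and $X'$ have the same law.
\end{theo}

For the quantitative statement, fix an odd integer $p\ge1$ and numbers $0<\beta\le p$, $\kappa\ge d$ and $L\ge1$. The integer $p$ determines the weights in our norms, and $p=1$ is the basic case. Let $\Theta$ be the set of all models $\theta=(f,a_0,b_0,v_0)$, with $\nu(dz)=v_0(z)\,dz$, that satisfy the following conditions.

\begin{enumerate}
\item[(K1)] $\sup|f|=1$, and $|f(x)|\le Le^{-|x|/L}$ for all $x$.
\item[(K2)] If $|f(x)|\ge3/4$ and $0<\rho\le1$, then
\[
\big|\{x':\ |x'-x|\le\rho,\ |f(x')-f(x)|\le\rho\}\big|\ge\rho^\kappa/L .
\]
\item[(K3)] If $f(x)\ge1/2$ and $f(x')\le-1/2$, then $|x-x'|\ge1/L$.
\item[(K4)] $\|f\|_{H^\beta}\le L$.
\item[(N1)] $|a_0|+b_0+\int(z^2+|z|^{4p^2})\,\nu(dz)\le L$ and $\int|z|^{3p}\,\nu(dz)\ge1/L$.
\item[(N2)] The functions $w_\pm(s)=e^{(3p+1)s}v_0(\pm e^s)$ satisfy $\|w_\pm\|_{H^\beta(\R)}\le L$.
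\end{enumerate}

The requirement $\sup|f|=1$ only fixes the scale. As in \cite{GRS}, the smoothness of the L\'evy density is measured in logarithmic coordinates. We compare two models by
\[
\dist(\theta,\theta')=\inf_{a\in\R^\times,\ \tau\in\R^d}\Big\{\big\|(f')^p-(f_{a,\tau})^p\big\|_{L^2(\R^d)}+\big\|v_0'-|a|v_0(a\,\cdot)\big\|_{L^2(\R^\times,|z|^{6p+1}dz)}\Big\}.
\]
Taking $a=1$ and $\tau=0$ shows that $\dist\le C$ on $\Theta\times\Theta$.

\begin{expl}\label{ex:kernels}
The following non-zero kernels satisfy (K1)--(K4) for a suitable $L$, once they are normalized.

(a) Let $f$ decay exponentially and be H\"older continuous of order $\alpha\in(0,1]$. Then (K3) is clear. The set in (K2) contains a ball with radius of order $\rho^{1/\alpha}$, so we can take $\kappa=d/\alpha$. Interpolating between the H\"older bound and the decay gives $\|f(\cdot+x)-f\|_2=O(|x|^{\alpha'})$ for all $\alpha'<\alpha$. Hence (K4) holds for every $\beta<\alpha$.

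(b) Let $f\ge0$ be $\alpha$-H\"older on each of finitely many disjoint bounded open convex sets, and zero elsewhere. Then (K3) is void, (K2) holds with $\kappa=d/\alpha$, and (K4) holds for $\beta<\min\{\alpha,1/2\}$. This includes nonnegative step functions on such sets and both kernels of the simulation study in \cite{GRS}.
\end{expl}

For $W\ge1$ let $D_W=\{(t,u):\ |t_1|,|t_2|,|u|\le W\}$.

\begin{theo}\label{th:stable}
There is an exponent $A=A(d,\kappa)\ge1$ such that, for all $\theta,\theta'\in\Theta$ and $W\ge1$,
\begin{equation}\label{eq:stable}
\dist(\theta,\theta')\le C\big(W\,\|\Psi-\Psi'\|_{L^2(D_W)}+W^{-\beta/A}\big).
\end{equation}
Consequently,
\begin{equation}\label{eq:holder}
\dist(\theta,\theta')\le C\Big(\sup_{t,u}\frac{|\Psi_t(u)-\Psi_t'(u)|}{1+|u|^2}\Big)^{\frac{\beta}{\beta+(d+5)A}} .
\end{equation}
\end{theo}

A Gaussian component and infinitely many small jumps are allowed in this theorem.

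\subsection{An estimator for the pair $(f,v_0)$}

Let $\hat\varphi$ be any estimator of the function $(t,u)\mapsto\varphi_t(u)$ with values in $L^2(D_W)$, based on a sample of size $n$. Choose a sequence in $\Theta$ whose characteristic functions are dense, in $L^2(D_W)$, among those of all models in $\Theta$. Let $\hat\theta$ be the first member of this sequence that satisfies
\[
\|\hat\varphi-\varphi^{\hat\theta}\|_{L^2(D_W)}<\inf_{\theta'\in\Theta}\|\hat\varphi-\varphi^{\theta'}\|_{L^2(D_W)}+\frac1n .
\]
For the true model $\theta$ we put
\[
\err_0^2(n)=\E\dist(\theta,\hat\theta)^2,\qquad \err_1^2(n)=\E\|\hat\varphi-\varphi\|_{L^2(D_W)}^2 .
\]

\begin{theo}\label{th:plug}
Let $\theta\in\Theta$, $W\ge1$ and $\Phi=\sup_{D_W}1/|\varphi_t(u)|$. Then
\[
\err_0(n)\le C\Big(W^5\Phi^3\big(\err_1(n)+n^{-1}\big)+W^{-\beta/A}\Big).
\]
\end{theo}

\begin{proof}
Conditions (K1) and (N1) give
\begin{equation}\label{eq:growth}
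|\Psi_t(u)|\le C(1+|u|^2),\qquad \E|X(0)|\le C .
\end{equation}
Fix $\theta'\in\Theta$ and $t$. We claim that, with norms taken in $L^2(\{|u|\le W\})$,
\begin{equation}\label{eq:log}
\|\Psi_t-\Psi_t'\|\le CW^4\Phi^3\,\|\varphi_t-\varphi_t'\| .
\end{equation}
Suppose first that $|\varphi_t-\varphi_t'|\le1/(2\Phi)$ on the whole ball. The continuous function $\Psi_t'-\Psi_t$ vanishes at $0$, so it is the principal logarithm of $\varphi_t'/\varphi_t$. Its modulus is therefore at most $2\Phi|\varphi_t-\varphi_t'|$.

Otherwise, since $\varphi_t-\varphi_t'$ is $C$-Lipschitz by \eqref{eq:growth}, its modulus exceeds $1/(4\Phi)$ on a part of the ball of volume at least $\Phi^{-3}/C$. Then $\|\varphi_t-\varphi_t'\|\ge\Phi^{-5/2}/C$, whereas $\|\Psi_t-\Psi_t'\|\le CW^{7/2}$. So \eqref{eq:log} holds in both cases.

Square \eqref{eq:log}, integrate over $|t_1|,|t_2|\le W$ and insert the result into \eqref{eq:stable} with $\theta'=\hat\theta$. It remains to note that $\|\varphi^{\hat\theta}-\varphi\|\le2\|\hat\varphi-\varphi\|+1/n$ in $L^2(D_W)$.
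\end{proof}

We now specify the data. Let $\Pi$ be a Poisson process of intensity one on $\R^d$, independent of $X$. We observe the pairs $(x,X(x))$ for $x\in\Pi\cap[0,n^{1/d}]^d$. The density of sites stays fixed as $n$ grows, so this is a low frequency scheme.

Let $S$ be the union of those cubes $Q_j=j+[0,1)^d$, $j\in\Z^d$, whose distance from the complement of the observation window exceeds $W+1$. Fix a bounded function $k$, supported in the unit ball of $\R^d$, with integral one and with vanishing moments of orders $1,\dots,p$. Put $k_h=h^{-d}k(\cdot/h)$ and
\begin{equation}\label{eq:phihat}
\hat\varphi_t(u)=\frac1{|S|}\sum_{(x_0,x_1,x_2)}k_h(x_1-x_0-t_1)\,k_h(x_2-x_0-t_2)\,\exp\Big(i\sum_{j=0}^2u_jX(x_j)\Big).
\end{equation}
The sum runs over triples of distinct points of $\Pi$ with $x_0\in S$. For $h\le1$ and $(t,u)\in D_W$, only observed sites contribute.

\begin{prop}\label{prop:err1}
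Let $\theta\in\Theta$, $1\le W\le n^{1/(2d)}$ and $0<h\le W^{-2}$, and let $n$ exceed a constant depending on $d$. Then the estimator \eqref{eq:phihat} satisfies
\[
\err_1(n)\le CW^{2d+3}\Big(h^{-2d}n^{-1/2}+(W^2h)^{\beta/(d+3)}\Big).
\]
\end{prop}

\begin{proof}
We have $|S|\ge n/2$. Fix $(t,u)\in D_W$.

\emph{Bias.} The third factorial moment measure of $\Pi$ is Lebesgue measure, so
\[
\E\hat\varphi_t(u)=\iint k_h(s_1)k_h(s_2)\,\varphi_{(t_1+s_1,\,t_2+s_2)}(u)\,ds_1\,ds_2 .
\]
Suppose that $\beta\le d+2$. The increments of $X$ are centred, and (K4) yields
\[
\E|X(x)-X(0)|^2\le L\|f(\cdot+x)-f\|_2^2\le C|x|^{2\min\{\beta,1\}} .
\]
Hence the bias is at most $CWh^{\min\{\beta,1\}}$.

Suppose that $\beta>d+2$, and let $l=\lfloor\beta/2\rfloor\ge\beta/4$. By the Sobolev embedding, the derivatives of $f$ up to order $l$ are continuous and bounded in $L^2\cap L^\infty$. The drift term in \eqref{eq:Psi} does not depend on $t$. After its removal we have $|K^{(1)}(v)|\le L|v|$ and $|K^{(j)}|\le C$ for $2\le j\le l$. Thus every term in a $t$-derivative of the integrand in \eqref{eq:Psi} is dominated by a product of two $L^2$-functions and of bounded functions. It follows that the $t$-derivatives of $\Psi_t(u)$ of order $1\le j\le l$ are at most $CW^{2j}$. As $|\varphi_t|\le1$, those of $\varphi_t(u)$ of order $l$ are at most $CW^{2l}$. By Taylor's formula the bias is at most $C(W^2h)^l$.

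In both cases the bias is at most $CW(W^2h)^{\beta/(d+3)}$.

\emph{Variance.} We have $|K(v+v')-K(v)-K(v')|\le L|vv'|$, and the exponential function is $1$-Lipschitz on the left half-plane. Therefore
\begin{equation}\label{eq:cov}
\Big|\Cov\Big(e^{i\int g_1d\Lambda},\,e^{i\int g_2d\Lambda}\Big)\Big|\le L\int|g_1g_2|\,dx,\qquad g_1,g_2\in L^1\cap L^2 .
\end{equation}
Let $Z_j$ be the part of the sum in \eqref{eq:phihat} with $x_0\in Q_j$, and let $Z_j^*$ be the sum of the moduli of its terms. Then $Z_j^*$ is at most $Ch^{-2d}$ times a product of three Poisson variables with bounded means. So $\E(Z_j^*)^2\le Ch^{-4d}$.

The sites that enter $Z_j$ lie within distance $R=W+1+\sqrt d$ of $j$. Let $|j-j'|\ge4R$. Then $\E[Z_j|\Pi]$ and $\E[Z_{j'}|\Pi]$ are independent, and \eqref{eq:cov} and (K1) give
\[
|\Cov(Z_j,Z_{j'}\,|\,\Pi)|\le CW^2e^{-|j-j'|/(4L)}Z_j^*Z_{j'}^* .
\]
For the remaining pairs we use the Cauchy--Schwarz inequality. Summation yields $\Var\hat\varphi_t(u)\le CW^{d+2}h^{-4d}/n$. The assertion follows because $|D_W|\le CW^{2d+3}$.
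\end{proof}

\begin{theo}\label{th:rate}
Let $\hat\theta$ be built from \eqref{eq:phihat}.
\begin{enumerate}
\item[(a)] Let $b\ge0$ and $c_\varphi>0$. There are a number $A_*=A_*(d,\kappa,b)$ and a choice of $W$ and $h$ such that
\[
\err_0(n)\le C\,n^{-\frac{\beta}{2\beta+A_*/\min\{\beta,1\}}}
\]
for every $\theta\in\Theta$ that satisfies
\begin{equation}\label{eq:poly}
|\varphi_t(u)|\ge c_\varphi(1+|u|)^{-b}\qquad\text{for all }t,u .
\end{equation}
Here $C$ depends also on $b$ and $c_\varphi$.
\item[(b)] There is a choice of $W$ and $h$ such that $\err_0(n)\le C(\log n)^{-\beta/(2A)}$ for every $\theta\in\Theta$ and $n\ge2$.
\end{enumerate}
\end{theo}

\begin{proof}
Since $\dist$ is bounded, we may assume that $n$ is large. Theorem~\ref{th:plug} and Proposition~\ref{prop:err1} give
\[
\err_0(n)\le CW^{2d+8}\Phi^3\Big(h^{-2d}n^{-1/2}+(W^2h)^{\beta/(d+3)}\Big)+CW^{-\beta/A}.
\]
(a) Here $\Phi\le CW^b$. Put $q=2d+8+3b$, $\beta_1=\min\{\beta,1\}$ and $h=W^{-2-(d+3)(q/\beta+1/A)}$. With $q_1=q+4d+2d(d+3)(q+1)$, the bound becomes
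\[
\err_0(n)\le C\big(W^{q_1/\beta_1}n^{-1/2}+W^{-\beta/A}\big).
\]
Define $W$ by $W^{q_1/\beta_1+\beta/A}=n^{1/2}$. Then $W\le n^{1/(2d)}$, and the claim holds with $A_*=2Aq_1$.

(b) By \eqref{eq:growth} we have $\Phi\le e^{CW^2}$. Take $h=n^{-1/(8d)}$ and $W=\delta\sqrt{\log n}$. For small $\delta>0$, the first summand is bounded by a negative power of $n$.
\end{proof}

\subsection{Application to pure jump random fields}

Condition \eqref{eq:poly} is the three-dimensional version of the decay condition used in \cite{GRS,KRSW}. We verify it in two situations with $b_0=0$.

\begin{expl}\label{ex:compact}
Suppose that $|\{f\ne0\}|\le V_0$ and that
\[
\int(1-\cos vz)\,\nu(dz)\le\lambda_0+\lambda_1\log(1+|v|),\qquad v\in\R .
\]
This covers gamma integrators, and compound Poisson integrators with $\lambda_1=0$. The integrand in \eqref{eq:Psi} vanishes outside a set of measure $3V_0$. Hence
\[
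-\Real\Psi_t(u)\le3V_0\big(\lambda_0+\lambda_1\log(1+3|u|)\big),
\]
and \eqref{eq:poly} holds with $b=3V_0\lambda_1$. So the rate is polynomial for every compactly supported kernel in Example~\ref{ex:kernels}, in every dimension, provided that (N1) and (N2) hold. This applies to both models simulated in \cite{GRS}.

Assume in addition that $f\in C_c^\infty(\R^d)$, and that either $v_0\in C_c^\infty(\R^\times)\setminus\{0\}$ or $v_0(z)=z^{-1}e^{-z}\mathbf 1_{\{z>0\}}$. Then the model lies in $\Theta$ with $\kappa=d$ for every $\beta=p$ and a suitable $L$, while $b$ does not depend on $p$. For each $\delta>0$ we thus obtain the rate $n^{-1/2+\delta}$, in the loss that belongs to a sufficiently large $p$. This loss controls the $L^2$-error of $v_0$ away from the origin and that of $f$ where $|f|$ is bounded below.
\end{expl}

\begin{expl}
Let $d=1$, $\theta\in\Theta$ and $\nu(\R^\times)\le L$. Then $-\Real K(v)\le2L\min\{1,v^2\}$, and (K1) gives $-\Real\Psi_t(u)\le C\log(2+|u|)$. So \eqref{eq:poly} holds, and the rate is polynomial although the support of $f$ may be unbounded. This includes the kernels $|x|^je^{-\rho|x|}$, with $j=0,1,\dots$ and $\rho>0$, considered in \cite{BPW}.
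\end{expl}

\section{The three-point integral equation}\label{sec:eq}

\subsection{The setting}

The characters of $\R^\times$ are
\[
y\mapsto y^\eta:=(\sgn y)^\sigma|y|^{ir},\qquad \eta=(\sigma,r)\in(\Z/2\Z)\times\R .
\]
Those of $G=\R^\times\times\R^d$ are $\chi_\xi(y,x)=y^\eta e^{i\omega\cdot x}$, where $\xi=(\eta,\omega)=(\sigma,r,\omega)$ runs through the dual group $\widehat G$. We identify $\eta$ with $(\eta,0)$ and put $|\xi|=\max\{|r|,|\omega|\}$. Expressions such as $|y|^py^\eta$ are set to zero at $y=0$.

Assume that $\int|f|^p\,dx$ and $\int|z|^{3p}\,\nu(dz)$ are finite. We transform the unknowns into
\[
m(\xi)=\int_{\R^d}|f(x)|^p\,\chi_\xi(f(x),x)\,dx,\qquad M(\eta)=\int_{\R^\times}|z|^{3p}z^\eta\,\nu(dz).
\]
For $\xi_j=(\eta_j,\omega_j)$, we transform the given measures $\nu_t$ into
\begin{equation}\label{eq:B}
B(\xi_1,\xi_2,\eta)=\int_{\R^{2d}}e^{i\omega_1\cdot t_1+i\omega_2\cdot t_2}\int|y_0y_1y_2|^p\,y_0^{\eta-\eta_1-\eta_2}\,y_1^{\eta_1}\,y_2^{\eta_2}\,\nu_t(dy)\,dt .
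\end{equation}

\begin{prop}\label{prop:factor}
The integral \eqref{eq:B} converges absolutely, and
\[
B(\xi_1,\xi_2,\eta)=M(\eta)\,m(\xi_1)\,m(\xi_2)\,m(\eta-\xi_1-\xi_2).
\]
\end{prop}

\begin{proof}
Insert \eqref{eq:main} and substitute $s_j=s+t_j$ for $j=0,1,2$. The integrand becomes a product of four integrable functions of $z$, $s_0$, $s_1$ and $s_2$, respectively. Fubini's theorem gives the formula.
\end{proof}

For two models and $U\ge1$ let
\[
\eps(U)=\sup\big\{|B(\xi_1,\xi_2,\eta)-B'(\xi_1,\xi_2,\eta)|:\ |\xi_1|,|\xi_2|,|\eta|\le U\big\}.
\]

\begin{lem}\label{lem:laws}
For $\theta,\theta'\in\Theta$ and $U\ge1$,
\[
\eps(U)\le C\big(U^{d+5}\,\|\Psi-\Psi'\|_{L^2(D_{U^3})}+U^{-p/2}\big).
\]
\end{lem}

\begin{proof}
Take a smooth function $\vartheta:\R\to[0,1]$ that equals one for $1/U\le|y|\le U^{1/p}$, vanishes unless $1/(2U)\le|y|\le2U^{1/p}$, and satisfies $|\vartheta^{(l)}|\le C_lU^l$ for all $l$. With $\eta_0=\eta-\eta_1-\eta_2$ put
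\[
F(y)=\prod_{j=0}^2\vartheta(y_j)\,|y_j|^p\,y_j^{\eta_j}.
\]
We have $1-\vartheta(y)\le U^{-p/2}(|y|^{-p/2}+|y|^{p^2/2})$. By (N1), the absolute moments of $\nu$ of orders $5p/2$ and $3p+p^2/2$ are at most $L$. By (K1), every positive power of $|f|$ is integrable. The substitution from the previous proof therefore shows that replacing the inner integrand in \eqref{eq:B} by $F$ changes $B$ by at most $CU^{-p/2}$.

If $|t_j|>U$, then $|s_0|>U/2$ or $|s_j|>U/2$. By (K1), restricting the outer integral to $|t_1|,|t_2|\le U$ also costs at most $CU^{-p/2}$.

The function $F$ is smooth, has compact support and vanishes near the origin. Hence $\check F$ integrates every polynomial to zero, and the L\'evy--Khintchine formula gives
\[
\int F\,d\nu_t=\int_{\R^3}\check F(u)\,\Psi_t(u)\,du .
\]
As $|\eta_j|\le3U$, the derivatives of $F$ of order $l$ are at most $C_lU^{2l+3}$. The support of $F$ has volume at most $CU^3$. Thus $\|\check F\|_2\le CU^5$ and $|\check F(u)|\le C_lU^{2l+6}|u|^{-l}$.

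By \eqref{eq:growth}, the region $|u|>U^3$ contributes at most $C_lU^{2d+21-l}$ after integration over $t$. We take $l=2d+21+p$. All of this holds for $\theta'$ as well. On the remaining region we apply the Cauchy--Schwarz inequality to $\check F\,(\Psi-\Psi')$.
\end{proof}

\subsection{The Fourier transform of the graph of $f$}

Let $\Gamma_f$ be the image of the measure $|f(x)|^p\,dx$ under $x\mapsto(f(x),x)$. It is a finite measure on $G$, and $m$ is its Fourier transform. In particular $m(-\xi)=\overline{m(\xi)}$. Since $p$ is odd, we also have $m(1,0,\omega)=\widehat{f^p}(\omega)$.

Passing from $(f,\nu)$ to $(f_{a,\tau},\nu^a)$ replaces $m(\xi)$ and $M(\eta)$ by
\begin{equation}\label{eq:gauge}
|a|^p\chi_\xi(a,\tau)\,m(\xi)\qquad\text{and}\qquad|a|^{-3p}a^{-\eta}M(\eta).
\end{equation}
If $\nu$ has the density $v_0$, then $M(\sigma,r)=\hat w_+(r)+(-1)^\sigma\hat w_-(r)$. Plancherel's theorem gives
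\begin{equation}\label{eq:planch}
\sum_{\sigma}\int_\R|M(\sigma,r)|^2\,dr=4\pi\int_{\R^\times}|v_0(z)|^2|z|^{6p+1}\,dz ,
\end{equation}
and the same identity holds for differences of densities.

We use one classical fact \cite[Chapter~II]{Gar}. If $H\not\equiv0$ is bounded and continuous on $\{\Real s\ge0\}$ and analytic in the interior, then
\begin{equation}\label{eq:jensen}
\log|H(s)|\le\frac1\pi\int_\R\log|H(ir)|\,\frac{s\,dr}{s^2+r^2},\qquad s>0 .
\end{equation}
In particular, $H(ir)\ne0$ for almost every $r$.

\begin{lem}\label{lem:ae}
Let $f$ be as in Theorem~\ref{th:unique}. Then $m\ne0$ almost everywhere on $\widehat G$.
\end{lem}

\begin{proof}
Fix $\sigma$. For small $\delta>0$, the function $g=|f|^p(\sgn f)^\sigma\mathbf 1_{\{|f|>\delta\}}$ is non-zero and has bounded support. So $\hat g$ is real analytic and $\hat g(\omega)\ne0$ for almost every $\omega$.

Fix such an $\omega$, and consider the image of $|f|^p(\sgn f)^\sigma e^{i\omega\cdot x}dx$ under $\log|f|$. This finite complex measure is carried by a half-line. It is non-zero, since it gives mass $\hat g(\omega)$ to $(\log\delta,\infty)$. Its Fourier transform is $m(\sigma,\cdot,\omega)$, which is therefore non-zero almost everywhere by \eqref{eq:jensen}.
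\end{proof}

The next proposition takes the place of a lower bound on the multiplier.

\begin{prop}\label{prop:large}
Let $f$ satisfy {\rm(K1)--(K3)}, let $A_0=10^4\kappa$ and let $T\ge T_0$. There is a vector $\gamma\in\R^d$ such that
\[
\|\xi\|=\max\Big\{\frac{|r|}{T^5},\ \frac{|\omega-r\gamma|}{2T}\Big\},\qquad \xi=(\sigma,r,\omega),
\]
has the following properties.
\begin{enumerate}
\item[(a)] $T^{-5}|\xi|\le\|\xi\|\le T^{-1}|\xi|$ for all $\xi\in\widehat G$.
\item[(b)] For any $\xi_1,\dots,\xi_6$ with $\|\xi_j\|\le9$ there is $\zeta\in\widehat G$ with $\|\zeta\|\le1$ such that
\[
|m(\xi_j+\zeta)|\ge T^{-A_0},\qquad j=1,\dots,6 .
\]
\end{enumerate}
\end{prop}

\begin{proof}
By (K1), and by (K2) with $\rho=1/4$, we have
\begin{equation}\label{eq:m0}
1/C\le m(0)\le C .
\end{equation}
We take $T_0$ so large that $|f(x)|<1/2$ for $|x|>T_0$, and we enlarge it below.

\emph{Step 1: a touching paraboloid.} Let $S=\{x:|x|\le T,\ f(x)\ne0\}$. The supremum of
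\[
\log|f(x)|+\frac{|x|^2}{4T^2}
\]
over $S$ lies in $[0,1/4]$. Choose $x_0\in S$ at which it is attained up to $T^{-5}$. Then $|f(x_0)|\ge\exp(-1/4-T^{-5})\ge3/4$.

Put $\gamma=x_0/(2T^2)$. Since $|\gamma|\le1/(2T)$, assertion (a) holds. For $x\in S$ define
\[
V(x)=\log|f(x_0)|-\log|f(x)|-\gamma\cdot(x-x_0)+T^{-5}.
\]
The choice of $x_0$ and the identity $|x|^2-|x_0|^2=|x-x_0|^2+2x_0\cdot(x-x_0)$ give
\begin{equation}\label{eq:V}
V(x)\ge\frac{|x-x_0|^2}{4T^2},\qquad x\in S .
\end{equation}

\emph{Step 2: an analytic function.} Fix $\sigma$ and a vector $\omega_0$ with $|\omega_0|\le18T$. For $\Real s\ge0$ let
\[
H(s)=\int_S|f(x)|^p\,(\sgn f(x))^\sigma\,e^{i\omega_0\cdot(x-x_0)}\,e^{-sV(x)}\,dx .
\]
By \eqref{eq:V}, $H$ is continuous, analytic in the open half-plane and bounded by $m(0)$. The factor $e^{-irV(x)}$ equals $|f(x)|^{ir}e^{ir\gamma\cdot x}$ times a number of modulus one that does not depend on $x$. Hence
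\begin{equation}\label{eq:mH}
|m(\sigma,r,\omega_0+r\gamma)|\ge|H(ir)|-\int_{|x|>T}|f|^p\,dx,\qquad r\in\R .
\end{equation}

\emph{Step 3: the value at $s=T^5$.} Let $S_0$ consist of those $x\in S$ with $|x-x_0|\le T^{-5/4}$ at which $f$ has the sign of $f(x_0)$. We claim that $T^5V\ge\sqrt T/4$ on $S\setminus S_0$. If $|x-x_0|>T^{-5/4}$, this follows from \eqref{eq:V}. Otherwise $f(x)$ has the opposite sign, so $|f(x)|<1/2$ by (K3). Then $V(x)\ge\log(3/2)-T^{-5/4}\ge1/4$.

On $S_0$ the sign of $f$ is constant, and $|\omega_0\cdot(x-x_0)|\le18T^{-1/4}\le1$. So the cosine of this phase is at least $1/2$ there. Moreover, $S_0$ contains the set from (K2) for $x=x_0$ and $\rho=T^{-5}$. On that set $|f|\ge1/2$ and $T^5V\le4$. Altogether,
\[
|H(T^5)|\ge2^{-p-1}e^{-4}L^{-1}T^{-5\kappa}-m(0)e^{-\sqrt T/4}\ge m(0)\,T^{-6\kappa}
\]
for $T\ge T_0$.

\emph{Step 4: Jensen's inequality.} From \eqref{eq:jensen} we get
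\[
\frac1\pi\int_\R\log\frac{m(0)}{|H(ir)|}\;\frac{T^5\,dr}{T^{10}+r^2}\le6\kappa\log T .
\]
The logarithm in this integral is nonnegative. For $|r|\le10T^5$ the Poisson kernel is at least $1/(101\pi T^5)$. So the set of those $r\in[-10T^5,10T^5]$ with $|H(ir)|<m(0)T^{-8000\kappa}$ has measure at most $606\pi T^5/8000\le T^5/4$.

The integral in \eqref{eq:mH} is exponentially small in $T$. Using \eqref{eq:m0}, we conclude that for $T\ge T_0$,
\begin{equation}\label{eq:bad}
\big|\{r:\ |r|\le10T^5,\ |m(\sigma,r,\omega_0+r\gamma)|<T^{-A_0}\}\big|\le T^5/4 .
\end{equation}

Now let $\xi_j=(\sigma_j,r_j,\omega_j)$ be as in (b). We try $\zeta=(0,\lambda,\lambda\gamma)$ with $|\lambda|\le T^5$, so that $\|\zeta\|\le1$. Apply \eqref{eq:bad} with $\sigma=\sigma_j$ and $\omega_0=\omega_j-r_j\gamma$. Each $j$ excludes a set of values $\lambda$ of measure at most $T^5/4$. Six such sets cannot cover $[-T^5,T^5]$.
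\end{proof}

\begin{rem}\label{rem:pairs}
If a kernel with (K1)--(K3) is known, then two points suffice. Take $p=1$. As in Proposition~\ref{prop:factor}, the two-dimensional marginals determine
\[
m(\xi)\,m(\eta-\xi)\int z^2z^\eta\,\nu(dz)\qquad\text{for all }\xi,\eta .
\]
Let $|\eta|\le T$ and $T\ge T_0$. Applying Proposition~\ref{prop:large} to the points $0$ and $\eta$, we find $\xi=-\zeta$ with $|\xi|\le T^5$ and $|m(\xi)m(\eta-\xi)|\ge T^{-2A_0}$. So a polynomial lower bound, which is a hypothesis for the one-point multiplier in \cite{GRS}, always holds for a suitable two-point multiplier.
\end{rem}

\subsection{Solution theory}\label{sec:solution}

In this subsection we write
\[
g=M(0)^{1/3}m,\qquad g'=M'(0)^{1/3}m',\qquad c=\big(M(0)/M'(0)\big)^{1/3}.
\]
Proposition~\ref{prop:factor} gives
\begin{equation}\label{eq:bispec}
B(\xi_1,\xi_2,0)=g(\xi_1)\,g(\xi_2)\,\overline{g(\xi_1+\xi_2)} .
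\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:unique}]
Take $p=1$. The marginals determine the measures $\nu_t$, so $B=B'$. Setting $\xi_1=\xi_2=0$ in \eqref{eq:bispec} gives $g(0)=g'(0)>0$. Setting only $\xi_2=0$ then gives $|g|=|g'|$.

By Lemma~\ref{lem:ae}, the function $\phi=g'/g$ is defined almost everywhere and has modulus one. It satisfies $\phi(\xi_1)\phi(\xi_2)=\phi(\xi_1+\xi_2)$ for almost all pairs. Integration against $\phi$ is therefore a non-zero multiplicative functional on $L^1(\widehat G)$, and so $\phi$ agrees almost everywhere with a character \cite[Theorem~1.2.2]{Rud}. That is, $m'(\xi)=c\,\chi_\xi(a,\tau)m(\xi)$ for some $(a,\tau)\in G$.

By \eqref{eq:gauge}, the measures $\Gamma_{f'}$ and $\Gamma_{f_{a,\tau}}$ are proportional. Each is carried by the graph of its function, so $f'=f_{a,\tau}$ almost everywhere.

We may now replace $(f,\nu)$ by $(f_{a,\tau},\nu^a)$, so that $m=m'$. For each $\eta$, Lemma~\ref{lem:ae} provides $\xi_1$ with $m(\xi_1)m(\eta-\xi_1)\ne0$. Evaluating $B=B'$ at $(\xi_1,0,\eta)$ gives $M(\eta)=M'(\eta)$, so the L\'evy measures agree. Finally, $X(0)$ and $X'(0)$ have the same Gaussian part and the same mean. This gives the remaining assertions.
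\end{proof}

\begin{theo}\label{th:fourier}
Let $\theta,\theta'\in\Theta$ and $T\ge T_0$, and suppose that $\eps_1:=T^{3A_0}\eps(T^6)\le1/T$. Then there is $(a,\tau)\in G$ with $|\log|a||+|\tau|\le C$ such that, for $|\xi|\le T$ and $|\eta|\le T$,
\[
|m'(\xi)-c\,\chi_\xi(a,\tau)\,m(\xi)|\le CT\eps_1,\qquad|M'(\eta)-c^{-3}a^{-\eta}M(\eta)|\le CT\eps_1 .
\]
\end{theo}

\begin{proof}
Write $\eps=\eps(T^6)$. The symbol $\approx$ denotes equality up to an error of modulus at most $C\eps_1$. By (N1) and \eqref{eq:m0}, the numbers $M(0)$, $M'(0)$, $c$, $g(0)$ and $g'(0)$ lie in $[1/C,C]$.

Let $\|\cdot\|$ be as in Proposition~\ref{prop:large}, applied to $f$. Consider the symmetric sets
\[
\mathcal E=\{\xi:\ \|\xi\|\le10,\ |m(\xi)|\ge T^{-A_0}\},\qquad Q=\{\xi:\ \|\xi\|\le1\}.
\]
All points with $\|\xi\|\le10$ satisfy $|\xi|\le T^6$, and $Q$ contains $\{|\xi|\le T\}$.

\emph{Step 1: the phase on $\mathcal E$.} Comparing \eqref{eq:bispec} for the two models at $(0,0)$ gives $|g(0)-g'(0)|\le C\eps$. Comparing at $(\xi,0)$ then gives $\big||g(\xi)|^2-|g'(\xi)|^2\big|\le C\eps$. Hence $q=g'/g$ satisfies $|q|\approx1$ on $\mathcal E$. For large $T_0$, the function $\phi=q/|q|$ is thus well defined on $\mathcal E$. It satisfies $q\approx\phi$ and $\phi(-\xi)=\overline{\phi(\xi)}$.

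If $\xi_1$, $\xi_2$ and $\xi_1+\xi_2$ lie in $\mathcal E$, then $|B(\xi_1,\xi_2,0)|\ge T^{-3A_0}/C$. Dividing $B'-B$ by $B$ at this point yields
\begin{equation}\label{eq:tri}
\phi(\xi_1)\,\phi(\xi_2)\approx\phi(\xi_1+\xi_2).
\end{equation}

\emph{Step 2: closed hexagons.} Let $\zeta_1,\dots,\zeta_6\in\mathcal E$ satisfy $\|\zeta_j\|\le2$ and $\sum_j\zeta_j=0$. The partial sums $s_j=\zeta_1+\dots+\zeta_j$ satisfy $\|s_j\|\le6$ and $s_0=s_6=0$. Proposition~\ref{prop:large} provides $\zeta$ such that all $s_j+\zeta$ lie in $\mathcal E$. By \eqref{eq:tri} we have $\phi(\zeta_j)\approx\phi(s_j+\zeta)/\phi(s_{j-1}+\zeta)$. The product telescopes, so
\begin{equation}\label{eq:hex}
\phi(\zeta_1)\cdots\phi(\zeta_6)\approx1 .
\end{equation}

\emph{Step 3: extension of the phase to $Q$.} For each $\xi\in Q$, use Proposition~\ref{prop:large} to choose $\zeta_\xi\in Q$ such that $\zeta_\xi$ and $\xi+\zeta_\xi$ lie in $\mathcal E$. Define
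\[
\psi(\xi)=\phi(\xi+\zeta_\xi)\,\phi(-\zeta_\xi).
\]
Let $\xi$, $\xi'$ and $\xi''=\xi+\xi'$ lie in $Q$. Applying \eqref{eq:hex} to the six points
\[
\xi+\zeta_\xi,\quad-\zeta_\xi,\quad\xi'+\zeta_{\xi'},\quad-\zeta_{\xi'},\quad-\xi''-\zeta_{\xi''},\quad\zeta_{\xi''}
\]
we obtain
\begin{equation}\label{eq:hom}
\psi(\xi)\,\psi(\xi')\approx\psi(\xi+\xi').
\end{equation}
Next, compare $B$ and $B'$ at $(\xi,\zeta_\xi,0)$ and divide by $g(\zeta_\xi)\overline{g(\xi+\zeta_\xi)}$. Likewise, compare them at $(-\zeta_\eta,0,\eta)$ and divide by $g(-\zeta_\eta)g(0)g(\eta+\zeta_\eta)$. Both divisors have modulus at least $T^{-2A_0}/C$. This gives
\begin{equation}\label{eq:transfer}
g'(\xi)\approx\psi(\xi)\,g(\xi),\qquad\psi(\eta)\,\frac{M'(\eta)}{M'(0)}\approx\frac{M(\eta)}{M(0)}\qquad\text{for all }\xi,\eta\in Q .
\end{equation}
These relations hold also where $g$ or $M$ vanishes.

\emph{Step 4: $\psi$ is close to a character.} By (K1) we have $\int|f|^p(|\log|f||+|x|)\,dx\le C$, and the same holds for $f'$. So $g$ and $g'$ are $C$-Lipschitz in $(r,\omega)$. Together with \eqref{eq:transfer} and $g(0)\approx g'(0)$, this shows that
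\[
|\psi(\xi)-1|\le C(|\xi|+\eps_1)\qquad\text{for }\xi=(0,r,\omega)\in Q .
\]
Let $e$ be one of the $d+1$ coordinate vectors of the $(r,\omega)$-space. For large $T_0$ there is a constant $s_*\in(0,1]$ such that $\psi(se)=e^{i\vartheta(s)}$ with $|\vartheta(s)|\le1$ for $0\le s\le s_*$. Since $3<\pi$, relation \eqref{eq:hom} gives $\vartheta(s)+\vartheta(s')\approx\vartheta(s+s')$ for $s,s'\ge0$ with $s+s'\le s_*$.

Put $\ell_e=\vartheta(s_*)/s_*$ and $\vartheta_1(s)=\vartheta(s)-\ell_es$, and let $\Delta=\sup_{[0,s_*]}|\vartheta_1|\le2$. For $s\le s_*/2$ we have $2\vartheta_1(s)\approx\vartheta_1(2s)$. For $s>s_*/2$ we have $\vartheta_1(s)\approx-\vartheta_1(s_*-s)$. Therefore $\Delta\le\Delta/2+C\eps_1$, which means that $\psi(se)\approx e^{i\ell_es}$ on $[0,s_*]$.

Every $s\in[0,T]$ is a sum of at most $CT$ numbers from $[0,s_*]$. Also $\psi(se)\psi(-se)\approx\psi(0)=1$. Repeated use of \eqref{eq:hom} now gives
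\[
|\psi(se)-e^{i\ell_es}|\le CT\eps_1\qquad\text{for }|s|\le T .
\]
Finally, $\psi(1,0,0)^2\approx\psi(0)=1$, so $\psi(1,0,0)\approx\pm1$. Let this sign be the sign of $a$, and let $(\log|a|,\tau)$ be the vector of the slopes $\ell_e$. These slopes are bounded by $1/s_*$. Adding up the coordinates of $\xi$ by means of \eqref{eq:hom}, we get
\[
|\psi(\xi)-\chi_\xi(a,\tau)|\le CT\eps_1\qquad\text{for }|\xi|\le T .
\]
Inserting this into \eqref{eq:transfer} proves the theorem.
\end{proof}

\begin{cor}\label{cor:L2}
Let $A_1=3A_0+1+d/2$. For all $\theta,\theta'\in\Theta$ and $T\ge1$,
\[
\dist(\theta,\theta')\le C\big(T^{A_1}\eps(T^6)+T^{-\beta}\big).
\]
\end{cor}

\begin{proof}
Let $\rho=T^{A_1}\eps(T^6)+T^{-\beta}$. Since $\dist$ is bounded, we may assume that $T\ge T_0$ and $\rho\le1$. Then Theorem~\ref{th:fourier} applies.

The space $H^\beta\cap L^\infty$ is a Banach algebra, so $f^p$ and $(f')^p$ have $H^\beta$-norm at most $C$. We use the first estimate of Theorem~\ref{th:fourier} at $\xi=(1,0,\omega)$ for $|\omega|\le T$, and the Sobolev bound for $|\omega|>T$. This gives
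\begin{equation}\label{eq:fp}
\big\|(f')^p-c\sgn(a)\,f^p(\cdot-\tau)\big\|_2\le C\rho .
\end{equation}

We next show that $c$ is close to $|a|^p$. Fix a Schwartz function $J$ on $\R$ with $J(s)=e^{ps}$ for $s\le C$, where $C$ is the bound on $|\log|a||$. Then
\[
\int\check J(r)\,m'(0,r,0)\,dr=\|(f')^p\|_2^2,\qquad\int\check J(r)\,c|a|^{ir}m(0,r,0)\,dr=c|a|^p\,\|f^p\|_2^2 .
\]
By Theorem~\ref{th:fourier} and the rapid decay of $\check J$, these two numbers differ by at most $C\rho$. By \eqref{eq:fp}, the first one also differs from $c^2\|f^p\|_2^2$ by at most $C\rho$. As $\|f^p\|_2\ge1/C$ by (K2), we get $\big|c-|a|^p\big|\le C\rho$.

We may therefore replace $c$ by $|a|^p$ in \eqref{eq:fp}, which bounds the first summand of $\dist$. For the second we use \eqref{eq:gauge} and \eqref{eq:planch}. For $|r|\le T$ we have
\[
\big|M'(\eta)-|a|^{-3p}a^{-\eta}M(\eta)\big|\le CT\eps_1+C\rho\,|M(\eta)| ,
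\]
and the $L^2$-norm of the right side over this range is at most $C\rho$. By (N2), the range $|r|>T$ contributes at most $CT^{-\beta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stable}]
Let $A=(4d+21)A_1$, $T=W^{1/A}$ and $U=T^{4A_1}$. Then $T^6\le U$, $U^3\le W$ and $T^{A_1}U^{d+5}=W$. Corollary~\ref{cor:L2} and Lemma~\ref{lem:laws} give
\[
\dist(\theta,\theta')\le C\big(W\|\Psi-\Psi'\|_{L^2(D_W)}+T^{-A_1(2p-1)}+T^{-\beta}\big).
\]
Since $A_1(2p-1)\ge p\ge\beta$, this is \eqref{eq:stable}.

Let $\delta$ be the supremum in \eqref{eq:holder}. Then $\|\Psi-\Psi'\|_{L^2(D_W)}\le CW^{d+4}\delta$. If $0<\delta\le1$, define $W$ by $W^{d+5+\beta/A}=1/\delta$ to obtain \eqref{eq:holder}. If $\delta=0$, let $W\to\infty$. If $\delta>1$, use that $\dist$ is bounded.
\end{proof}

\section{Counterexamples}\label{sec:counter}

We show that several weaker kinds of information do not suffice. Throughout, $p=\beta=1$, and $\Lambda$ is compound Poisson with a non-zero L\'evy density in $C_c^\infty((0,\infty))$. We fix a smooth function $f_0\ge0$ with maximum one and support in $\{|x|\le1/4\}$. All models below belong to a class $\Theta$ with $\kappa=d$. We write $e_1$ for the first unit vector of $\R^d$.

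\begin{expl}[One point, known kernel]
Let $f$ be smooth, odd and compactly supported, with $\sup|f|=1$. Then $\int K(uf(s))\,ds=\int K(-uf(s))\,ds$. So $\Lambda$ and $-\Lambda$ give the same law of $X(0)$, although their L\'evy densities have disjoint supports. The two points in Remark~\ref{rem:pairs} are thus necessary.
\end{expl}

\begin{expl}[Two points, unknown kernel]
The sets
\[
P=\{0,1,4,10,12,17\},\qquad P'=\{0,1,8,11,13,17\}
\]
have the same multiset of differences, and they are not related by a translation or a reflection \cite{Bloom}. Let $f=\sum_{j\in P}f_0(\cdot-je_1)$, and define $f'$ in the same way from $P'$.

Fix $u_0,u_1\in\R$. The function
\[
F(y_0,y_1)=K(u_0y_0+u_1y_1)-K(u_0y_0)-K(u_1y_1)
\]
vanishes on both axes, and the summands of $f$ have disjoint supports. Hence the characteristic exponent of $(X(0),X(x))$ at $(u_0,u_1)$ equals
\[
6\int\big(K(u_0f_0)+K(u_1f_0)\big)\,ds+\sum_{j,j'\in P}\int F\big(f_0(s),\,f_0(s+x+(j-j')e_1)\big)\,ds .
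\]
This expression is the same for $P'$. So all two-dimensional marginals of the two fields agree, but $f'$ is not of the form $f_{a,\tau}$.
\end{expl}

\begin{expl}[Moments of bounded order]
For large $N$ let
\[
f_\pm(x)=f_0(x)\big(1\pm N^{-2}\cos(Ne_1\cdot x)\big).
\]
These kernels are uniformly Lipschitz. After a factor $1+O(N^{-2})$ is moved to $\Lambda$, the two models lie in a class $\Theta$ that does not depend on $N$.

A joint cumulant of order $l$ is a constant times $\int\prod_{j=1}^lf_\pm(s+x_j)\,ds$. In the difference of the two integrals, only terms with an odd number of cosines remain. These are bounded combinations of values of the Fourier transform of $\prod_jf_0(\cdot+x_j)$ at odd multiples of $Ne_1$. So the joint cumulants and moments up to any fixed order differ by $O(N^{-q})$ for every $q$, uniformly in the sites.

On the other hand, suppose that $\|f_--af_+(\cdot-\tau)\|_2=o(N^{-2})$ along a sequence of values of $N$, with $a$ and $\tau$ depending on $N$. Then $\|f_0-af_0(\cdot-\tau)\|_2=O(N^{-2})$, which forces $a\to1$ and $|\tau|=O(N^{-2})$. Uniformly for $|\omega|\le1$ we then have
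\[
\hat f_\pm(Ne_1+\omega)=\pm\tfrac12N^{-2}\hat f_0(\omega)+O(N^{-3}),\qquad a\,e^{i\tau\cdot(Ne_1+\omega)}\to1 .
\]
By Plancherel's theorem this contradicts our supposition. So the distance of the two models is at least of order $N^{-2}$. No estimate like \eqref{eq:holder} can therefore hold in terms of moments up to a fixed order.
\end{expl}

\begin{expl}[Observations on a grid]
Let $d\ge2$, $\Delta>0$ and $f(x)=e^{-|x|^2}$. Choose a smooth non-zero function $\alpha$ with values in $[0,1]$ and compact support in $(0,\Delta/4)$. We define a map $\mathcal R:\R^d\to\R^d$. Around the centre of each cell of the grid $\Delta\Z^d$, it rotates the sphere of radius $\rho<\Delta/4$ by the angle $\alpha(\rho)$ in the first two coordinates. Elsewhere it is the identity.

This map is smooth, preserves Lebesgue measure and commutes with translations by $\Delta\Z^d$. Let $f'=f\circ\mathcal R$. For finitely many grid points $x_j$, the substitution $s\mapsto\mathcal R(s)$ gives
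\[
\int K\Big(\sum_ju_jf'(s+x_j)\Big)\,ds=\int K\Big(\sum_ju_jf(s+x_j)\Big)\,ds .
\]
So the two fields have the same law on the whole grid.

Near the origin $f'=f$, so the identity $f'=f_{a,\tau}$ would force $a=1$ and $\tau=0$. But $f'\ne f$, because $\mathcal R$ does not preserve $|x|$. Hence, for $d\ge2$, Theorem~\ref{th:rate} has no counterpart for a grid of fixed mesh, however fine.
\end{expl}

\end{document}
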